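# Training Error under the Jeffreys Prior at the Singularity of a High-Dimensional One-Unit Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

When the true distribution lies at the singularity of the cone model, or of a perceptron with one hidden unit, the Jeffreys prior gives the same Bayes generalization error as in a regular model. We determine the training error. The inputs are Gaussian, the hidden weight has known length, and the activation has a derivative of polynomial growth. The sample size tends to infinity first, and the dimension afterwards. The posterior is then a spherical spin glass that selects its own temperature, and the training error is given by a strictly convex variational problem. In this limit, the gap between the two errors never exceeds that of maximum likelihood, with equality only for the cone model and affine activations. For a nonlinear activation of mean zero, the gap is strictly larger than AIC assumes. Both inequalities follow from one monotonicity theorem for spherical spin glasses.

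## 1 Introduction

A model selection criterion estimates the generalization error by adding a penalty to the training error. For a regular model with $N$ parameters and $T$ examples, the two errors are asymptotically $N/2T$ and $-N/2T$. This symmetric duality gives the penalty $N/T$ of AIC. A perceptron with an unnecessary hidden unit is not regular, and its penalty has to be calculated anew.

Amari, Park and Ozeki [1, 2] analyzed a cone model and a perceptron with one hidden unit by means of a Gaussian random field. At the singularity, the maximum likelihood estimator (mle) keeps the duality, but its errors change in size. The Bayes predictive distribution with the Jeffreys prior keeps the generalization error $N/2T$, but loses the duality. This raises the question of how far the duality fails, and in which direction.

Watanabe and Amari [3] studied true distributions near the singularity. Watanabe [4, 5] proved for general analytic models that the Bayes gap is asymptotically $2\nu/T$, where $\nu$ is the singular fluctuation, and that WAIC estimates it from data. The theory represents $\nu$ as the expectation of a ratio of random integrals. Recent work evaluates it by quadrature for one-dimensional monomial models [6] and interprets it as a thermodynamic response [7]. We know of no evaluation under the Jeffreys prior for a general nonlinear unit in high dimension, and of no general comparison with the penalties of AIC and the mle.

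Neural networks have often been compared with spherical spin glasses, for example in [8]. In the present setting the correspondence is exact. The field of [1] is a mixed $p$-spin Hamiltonian, and the output weight is its inverse temperature. Starting from the known free energy [9, 10, 11], we prove that

$$E_{\rm gen}\approx\frac{N}{2T},\qquad E_{\rm train}\approx(1-2v)\frac{N}{2T}$$

under the Jeffreys prior, as $T\to\infty$ and then $N\to\infty$. The constant $v$ is given by a variational formula (Theorem 1). For an activation $\varphi$ of unit mean square, we then prove the sharp bounds

$$\operatorname{Var}\varphi\le v\le e^2,$$

where $e^2N/T$ is the gap of the mle (Theorem 3). The main step is a monotonicity theorem for the energy of spherical spin glasses, valid for every pattern of replica symmetry breaking (Theorem 2).

## 2 Two simple models

Put $N=d+1$, and let $d\omega$ be the uniform probability measure on the unit sphere $S^d\subset\mathbb R^N$. The perceptron is

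$$y=\xi\,\varphi(\omega\cdot x)+\text{noise},\qquad x\sim\mathcal N(0,I_N),$$

with independent standard Gaussian noise. Throughout, $\varphi$ is nonconstant and locally Lipschitz, $\varphi'$ has polynomial growth, and $E\varphi(Z)^2=1$ for a standard Gaussian $Z$. After normalization, this includes sigmoids, ReLU and polynomials. The Hermite expansion gives

$$E[\varphi(\omega\cdot x)\varphi(\omega'\cdot x)]=\kappa(\omega\cdot\omega'),\qquad \kappa(q)=\sum_{p\ge0}b_pq^p .$$

Here $b_p\ge0$, $\kappa(1)=1$, $0<\kappa'(1)<\infty$, and $1-b_0=\operatorname{Var}\varphi(Z)$. The function $\kappa$ is affine exactly when $\varphi$ is.

In the cone model, one observes a Gaussian vector $x\in\mathbb R^{d+2}$ with identity covariance and mean $\xi(1,c\omega)/\sqrt{1+c^2}$, where $c>0$. For this model we put $\kappa(q)=(1+c^2q)/(1+c^2)$.

In both models, the true distribution $p_0$ is at the singularity $\xi=0$. We use the priors

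$$\pi(d\xi,d\omega)\propto|\xi|^{k-1}d\xi\,d\omega,\qquad |\xi|\le1,\quad k\ge1. \tag{1}$$

The Fisher metric is $d\xi^2$ plus $\kappa'(1)\xi^2$ times the metric of the sphere. Hence the Jeffreys prior is the case $k=N$.

Let $Y$ be the continuous centered Gaussian field on $S^d$ with covariance $\kappa(\omega\cdot\omega')$, and put $M=\sup|Y|$. Since $1-\kappa(q)\le\kappa'(1)(1-q)$, the Sudakov–Fernique inequality gives $E\sup Y\le\sqrt{\kappa'(1)N}$. By Gaussian concentration, every moment of $M/\sqrt N$ is bounded. Moreover,

$$M/\sqrt N\to e$$

in probability, where the constant $e$ is the ground state energy. This is known for polynomial $\kappa$ [12]. The general case follows by applying the Sudakov–Fernique bound to the tail of the series.

By Theorems 1 and 3 of [1], the errors of the mle are asymptotically $\pm EM^2/2T$. Its gap is therefore $e^2N/T$ for large $N$.

## 3 Generalization error and training error

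Let $\hat p$ be the Bayes predictive distribution. The generalization error $E_{\rm gen}$ is the expectation of $\log(p_0/\hat p)$ at a new example. The training error $E_{\rm train}$ is the expectation of its average over the $T$ training examples. We first express both through $Y$, with $d$ and $k$ fixed. This reduction is essentially that of [1, 4]. We include a proof because $\varphi$ need not be analytic.

Put $u=\sqrt T\xi$. The log likelihood ratio of one example is

$$f=\frac{u\,\eta(\omega)}{\sqrt T}-\frac{u^2\zeta(\omega)}{2T}.$$

For the perceptron, $\eta=y\varphi(\omega\cdot x)$ and $\zeta=\varphi(\omega\cdot x)^2$. For the cone, $\eta=x\cdot(1,c\omega)/\sqrt{1+c^2}$ and $\zeta=1$. The suprema and Lipschitz constants of $\eta$ and $\zeta$ have all moments. Define

$$Y_T=T^{-1/2}\sum_t\eta_t,\qquad A_T=T^{-1}\sum_t\zeta_t,\qquad B_T(\omega,\omega')=T^{-1}\sum_t\eta_t(\omega)\eta_t(\omega').$$

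By Rosenthal's inequality and Kolmogorov's criterion, $Y_T$ converges in law to $Y$ in $C(S^d)$. Also, the supremum norms of $Y_T$, $\sqrt T(A_T-1)$ and $\sqrt T(B_T-\kappa)$ have bounded moments of every order.

In particular, $\Pr(\inf A_T<1/2)$ decays faster than any power of $T$. Since $|f|\le\sup|\eta|+\sup\zeta$, this event contributes $o(1/T)$ to both errors, and we discard it.

Consider a probability density proportional to $|u|^{k-1}\exp(uW(\omega)-u^2A(\omega)/2)$, where $A\ge1/2$ and $u$ ranges over a symmetric interval. Write $\langle\cdot\rangle$ for its average. Integration by parts in $u$ gives, for $m\ge0$,

$$\tfrac12\langle|u|^{m+2}\rangle\le(k+m)\langle|u|^m\rangle+\sup|W|\,\langle|u|^{m+1}\rangle,$$

and hence

$$\langle|u|^{m+2}\rangle^{1/(m+2)}\le2\sup|W|+\sqrt{2(k+m)}. \tag{2}$$

This applies to the posterior $\langle\cdot\rangle_T$, and to its tilts by $\exp(\tau f)$ for $0\le\tau\le1$. Taylor's formula therefore gives

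$$\log(\hat p/p_0)=\log\langle\exp f\rangle_T=\langle f\rangle_T+\tfrac12\big(\langle f^2\rangle_T-\langle f\rangle_T^2\big)+R,$$

with $E|R|=O(T^{-3/2})$ both at a new example and at a training example.

From now on, $\langle\cdot\rangle$ denotes the average under the limiting density

$$\propto|u|^{k-1}\exp\{uY(\omega)-u^2/2\}\quad\text{on }\mathbb R\times S^d. \tag{3}$$

Subscripts 1 and 2 denote independent samples from (3). The bound (2) supplies uniform integrability, so that

$$2TE_{\rm gen}\to E\langle u_1u_2\kappa(\omega_1\cdot\omega_2)\rangle,$$

$$2TE_{\rm train}\to E\langle u_1u_2\kappa(\omega_1\cdot\omega_2)\rangle-2E\langle uY\rangle .$$

Integration by parts in $u$ gives $\langle uY\rangle=\langle u^2\rangle-k$. Gaussian integration by parts gives

$$E\langle uY\rangle=E\langle u^2\rangle-E\langle u_1u_2\kappa(\omega_1\cdot\omega_2)\rangle,$$

first with $u$ truncated, and then in general by (2). Combining these identities, we obtain the following.

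**Proposition 1.** *For either model with the prior (1), and for fixed $d$ and $k$,*

$$\lim_{T\to\infty}2TE_{\rm gen}=k,\qquad \lim_{T\to\infty}2TE_{\rm train}=k-2V,\qquad V=E\langle u^2\rangle-k .$$

Thus the gap is $V/T$, and $V$ is twice the singular fluctuation. The duality is the statement $V=k$.

## 4 Gaussian random field as a spin glass

For a probability measure $\mu$ on $[0,1]$, define

$$\chi(q)=\int(1-\max(q,r))\,\mu(dr),\qquad S(\mu)=\int_0^1\Big(\frac1{\chi(q)}-\frac1{1-q}\Big)dq,$$

$$a(\mu)=\kappa(1)-\int\kappa\,d\mu,\qquad P(s)=\min_\mu\{s\,a(\mu)+S(\mu)\}\quad(s\ge0).$$

We use the Crisanti–Sommers formula [9], proved by Talagrand [10] and Chen [11]; see also [13, Theorem 1.1]. It states that

$$F_N(\beta):=\frac1N\log\int\exp\{\beta\sqrt N\,Y(\omega)\}\,d\omega\;\longrightarrow\;\tfrac12P(\beta^2) \tag{4}$$

in mean and in probability.

The cited results cover polynomial $\kappa$ with $b_0=0$. A constant term affects neither limit. Removing the terms of degree above $p_0$ changes each of $EF_N$ and $P/2$ by at most $\beta^2\sum_{p>p_0}b_p/2$, by Jensen's inequality in the first case. With Gaussian concentration, this gives (4) for all our $\kappa$.

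We also need the characterization of the minimizer [10, Proposition 2.1], which we derive under our assumptions. The functional $S$ is nonnegative, lower semicontinuous by Fatou's lemma, and strictly convex where finite. Hence there is a unique minimizer $\mu_s$, it is weakly continuous in $s$, and $\mu_0=\delta_0$.

Write $a(s)=a(\mu_s)$. The function $P$ is concave and continuously differentiable, with $P'=a$. Concavity in the squared inverse temperature was exploited for Ising models in [14]. Testing with point masses near 1 shows that $P(s)=o(s)$, so $a(s)\to0$ as $s\to\infty$.

Given $\mu$ with $S(\mu)<\infty$, which excludes an atom at 1, put

$$g(r)=\int_0^r\frac{r-q}{\chi(q)^2}\,dq .$$

By monotone convergence, the derivative of $sa+S$ at $\mu$ in the direction $\delta_r-\mu$, for $r<1$, is

$$(g-s\kappa)(r)-\int(g-s\kappa)\,d\mu .$$

Therefore the minimizer satisfies

$$\Omega:=g-s\kappa-\min_{[0,1)}(g-s\kappa)=0\qquad\mu\text{-almost everywhere}. \tag{5}$$

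The function $\Omega$ is $C^2$ on $[0,1)$, with $\Omega''=\chi^{-2}-s\kappa''$. Its derivative vanishes at each of its zeros. This includes a zero at the origin, because $\Omega'(0)=-sb_1\le0$. Since $g'(r)\ge r/(1-r)$, every zero satisfies

$$r/(1-r)\le s\kappa'(1). \tag{6}$$

In particular, the support of $\mu_s$ stays away from 1, and $a(s)>0$.

Now let $\mu$ satisfy (5), and let $\tilde\mu$ be another measure with compact support in $[0,1)$. Put

$$\delta(q)=\chi(q)-\tilde\chi(q)=\int(r-q)_+\,d(\tilde\mu-\mu)(r).$$

Every $C^1$, piecewise $C^2$ function $\psi$ with $\psi'(0)=0$ satisfies

$$\int_0^1\delta\,\psi''\,dq=\int\psi\,d(\tilde\mu-\mu). \tag{7}$$

For $\varepsilon\ge0$, set

$$X=\int_0^1\frac{\delta}{\chi^2},\qquad \Delta=\int\Omega\,d\tilde\mu,\qquad Q=(1+\varepsilon)\Delta+\int_0^1\frac{\delta^2}{\chi^2\tilde\chi}.$$

Taking $\psi=g$ in (7) gives

$$s\,(a(\mu)-a(\tilde\mu))=X-\Delta . \tag{8}$$

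Since $1/\tilde\chi-1/\chi=\delta/\chi^2+\delta^2/(\chi^2\tilde\chi)$, it follows that

$$(1+\varepsilon)s\,a(\tilde\mu)+S(\tilde\mu)=(1+\varepsilon)s\,a(\mu)+S(\mu)+Q-\varepsilon X. \tag{9}$$

The case $\varepsilon=0$ shows that (5) is also sufficient for $\mu=\mu_s$.

## 5 Bayesian predictive distribution in high dimension

Suppose that $k/N\to\alpha\in(0,\infty)$. Under (3), the variable $\beta=u/\sqrt N$ has density proportional to

$$\exp\Big\{N\Big(\frac{k-1}N\log|\beta|+F_N(\beta)-\frac{\beta^2}2\Big)\Big\}.$$

With probability tending to one, $F_N$ is $(e+1)$-Lipschitz, and $F_N(0)=0$ always. Hence (4) holds locally uniformly in probability. The same bound shows that sufficiently small and sufficiently large values of $|\beta|$ carry exponentially small mass.

In terms of $s=\beta^2$, the limiting exponent is $\frac12(\alpha\log s+P(s)-s)$. It is strictly concave, and its maximizer $s_\alpha$ is the unique solution of

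$$s\,(1-a(s))=\alpha. \tag{10}$$

Thus the posterior of $\beta^2$ concentrates at $s_\alpha$. By (2), $E\langle\beta^4\rangle$ is bounded. Therefore $E\langle\beta^2\rangle\to s_\alpha$, and $V/N\to s_\alpha-\alpha$.

The temperature can be eliminated from this result. The inequality $\log t\le t-1$ gives

$$S(\mu)-\alpha\log\int\kappa\,d\mu\;\ge\;S(\mu)-s_\alpha\int\kappa\,d\mu+\alpha-\alpha\log\frac\alpha{s_\alpha}.$$

The right side is minimized only at $\mu_{s_\alpha}$, and equality holds there by (10). This proves our first theorem.

**Theorem 1.** *Consider either model with the prior (1), and let $k/N\to\alpha\in(0,\infty)$. The functional*

$$S(\mu)-\alpha\log\int\kappa\,d\mu$$

*has a unique minimizer $\mu^*$, and*

$$\frac VN\;\to\;v_\alpha:=\frac{\alpha}{\int\kappa\,d\mu^*}-\alpha=s_\alpha\,a(s_\alpha).$$

*In particular, under the Jeffreys prior, with $v=v_1$,*

$$\lim_{N\to\infty}\lim_{T\to\infty}\frac{2T}NE_{\rm train}=1-2v .$$

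When $b_0=0$, equation (10) excludes $\mu^*=\delta_0$, which describes the high-temperature phase. The factor $|\xi|^d$ in the Jeffreys prior thus always drives the posterior out of that phase.

## 6 Comparison with AIC and the mle

Under the Jeffreys prior, (10) reads $s_1=v+1$. Consequently,

$$v=\frac{v(v+1)}{s_1}=h(s_1),\qquad\text{where}\quad h(s)=s\,a(s)^2+a(s). \tag{11}$$

We have $h(0)=1-b_0$. The limit in (4) is $e$-Lipschitz in $\beta$, so $\sqrt s\,a(s)\le e$. Hence $\limsup_{s\to\infty}h(s)\le e^2$. Both comparisons will follow if $h$ is increasing.

When $\kappa$ is affine, $\Omega$ is convex, and (5) gives $\mu_s=\delta_q$ with $sb_1=q/(1-q)^2$. Then $a=b_1(1-q)$, and $h\equiv b_1=e^2$. We now suppose that $\kappa$ is not affine.

### 6.1 An elementary inequality

The following lemma will be applied between two consecutive zeros of $\Omega$.

**Lemma 1.** *Let $K\ge0$ be continuous and convex on $[0,L]$. Suppose that $K(t)-(1+t)^{-2}$ is orthogonal to $1$ and $t$ on this interval. Then*

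$$D:=\min_{\gamma\in\mathbb R}\int_0^L\frac{(1-\gamma t)^2}{(1+t)^3}\,dt\;\ge\;\frac{1-K(0)}2 .$$

*Proof.* Put $z=1/(1+L)$, $m=1-z$ and $n=\sum_{j\ge1}2m^j/(j+2)$. The integrals of $1$, $t$ and $t^2$ against $2(1+t)^{-3}$ are $1-z^2$, $m^2$ and $m^2n$. Hence $2D=1-z^2-m^2/n$, and we must prove

$$K(0)\ge z^2+m^2/n. \tag{12}$$

The hypothesis gives $\int K=m$ and $\int tK=m^2(n+1)/2$. For $0<b\le L$,

$$K(0)\ge\int_0^b\Big(\frac4b-\frac{6t}{b^2}\Big)K\,dt\ge\int_0^L\Big(\frac4b-\frac{6t}{b^2}\Big)K\,dt .$$

The first inequality is an equality for affine functions. For $(t-r)_+$ with $0\le r\le b$, its right side is $-r(1-r/b)^2\le0$. It therefore holds for convex functions. The second inequality holds because the weight is negative beyond $b$. With $y=m/b$, we obtain

$$K(0)\ge4y-3(n+1)y^2\qquad\text{for all }y\ge z. \tag{13}$$

Next, $m-nz=\sum_{j\ge1}2m^j/((j+1)(j+2))>0$. The Cauchy–Schwarz inequality gives

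$$(m-nz)^2\le n\sum_{j\ge1}\frac2{(j+1)^2(j+2)}=n\Big(\frac{\pi^2}3-3\Big)<\frac n3 .$$

If $3(n+1)z\le2$, take $y=2/(3(n+1))$ in (13). Then

$$(n+1)K(0)\ge\frac43>1+\frac{(m-nz)^2}n=(n+1)\Big(z^2+\frac{m^2}n\Big).$$

If $3(n+1)z>2$, take $y=z$. Then

$$K(0)-z^2-\frac{m^2}n\ge\frac{(m-nz)(3nz-m)}n .$$

For $m\ge1/2$, we have $3nz>2-3z\ge m$. For $m\le1/2$, the bound $n\ge2m/3$ gives $3nz\ge m$. This proves (12). ∎

### 6.2 The largest zero of Ω

Fix $s>0$, and write $\mu=\mu_s$ and $U=s\,a(s)>0$. Let $\mathcal Z$ be the zero set of $\Omega$. Define

$$\rho=\max\mathcal Z,\qquad w=\mu(\{\rho\}),\qquad I=\int_0^\rho\frac{dq}\chi,\qquad \theta=(1-\rho)^2\,\Omega''(\rho).$$

Since $\chi(\rho)=1-\rho$, we have $\theta=1-s(1-\rho)^2\kappa''(\rho)\in[0,1]$.

By (5) and $\Omega(\rho)=\Omega'(\rho)=0$,

$$s\int(\kappa(\rho)-\kappa)\,d\mu=\int(g(\rho)-g)\,d\mu=\int_0^\rho\frac{\chi-(1-\rho)}{\chi^2}=I-(1-\rho)s\kappa'(\rho).$$

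Add $s(1-\kappa(\rho))$ to both sides. Since $\kappa''$ is nondecreasing, we get

$$U=I+s\int_\rho^1(1-q)\kappa''(q)\,dq\;\ge\;I+\frac{1-\theta}2. \tag{14}$$

### 6.3 Response to a change of temperature

Take $\tilde\mu=\mu_{(1+\varepsilon)s}$ with $\varepsilon>0$. Equation (9) becomes

$$P((1+\varepsilon)s)-P(s)-\varepsilon U=Q-\varepsilon X. \tag{15}$$

The left side is nonpositive by concavity, so $0\le Q\le\varepsilon X$. We claim that, as $\varepsilon\downarrow0$,

$$X^2\le(C+o(1))\,Q\qquad\text{for some constant }C<\frac{2U^2}{2U+1}. \tag{16}$$

We prove this by choosing a test function in (7), in the spirit of the dual problem of Jagannath and Tobasco [15]. On $[0,\rho]$, we take either $\psi=0$ or, when $\theta>0$, a function with these properties:

- $\psi'(0)=0$;
- $\psi$ vanishes at $\rho$ and on the support of $\mu$;
- $\psi\le0$ in a neighborhood of $\mathcal Z\setminus\{\rho\}$.

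For a small $\sigma>0$, extend $\psi$ as a $C^1$ function by setting $\psi''=0$ on $(\rho,\rho+\sigma)$ and $\psi''=\chi^{-2}$ beyond. Then (7) gives

$$X=\int_0^{\rho+\sigma}\delta\,(\chi^{-2}-\psi'')\,dq+\int\psi\,d\tilde\mu .$$

Put $\lambda=(1-\rho)\psi'(\rho)$. Define $\Gamma=\psi_+^2/\Omega$ off $\mathcal Z$, $\Gamma=0$ on $\mathcal Z\setminus\{\rho\}$, and $\Gamma(\rho)=2\lambda^2/\theta$. The last value is read as 0 for the choice $\psi=0$.

Taylor's formula at $\rho$ shows that $\Gamma$ is locally bounded and upper semicontinuous on $[0,1)$. Moreover, $\psi\le\sqrt{\Gamma\Omega}$ everywhere. Since $X\ge0$, the Cauchy–Schwarz inequality gives

$$X^2\le Q\,\Big\{\int_0^{\rho+\sigma}\chi^2\tilde\chi\,(\chi^{-2}-\psi'')^2\,dq+\int\Gamma\,d\tilde\mu\Big\}.$$

As $\varepsilon\downarrow0$, we have $\tilde\chi\to\chi$ uniformly and $\tilde\mu\to\mu$ weakly. By (6), the supports remain in a compact subset of $[0,1)$. Since $\sigma$ is arbitrary, we obtain $X^2\le(C(\psi)+o(1))Q$, where

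$$C(\psi)=\int_0^\rho\chi^3(\chi^{-2}-\psi'')^2\,dq+\frac{2w\lambda^2}\theta . \tag{17}$$

It remains to choose $\psi$. Note that $2U^2/(2U+1)$ is increasing in $U$ and is strictly larger than $U-1/2$. There are three cases.

**Case 1: $\rho=0$ or $\theta=0$.** Take $\psi=0$, so that $C(\psi)=I$. If $\rho=0$, this is zero. If $\theta=0$, it is at most $U-1/2$ by (14).

**Case 2: $\rho>0$, $\theta>0$ and $w=1$.** Here $\chi=1-\rho$ on $[0,\rho]$. Take

$$\psi(q)=\tau\,\frac{q^2-\rho^2}{2(1-\rho)^2},\qquad\tau=\frac\theta{2I+\theta}.$$

Then $\lambda=\tau I$, and

$$C(\psi)=(1-\tau)^2I+\frac{2\tau^2I^2}\theta=\frac{2I^2}{2I+\theta}.$$

Since $\kappa$ is not affine, $\kappa''(\rho)>0$, and so $\theta<1$. With $U_0=I+(1-\theta)/2\le U$, we have

$$U_0^2(2I+\theta)-I^2(2U_0+1)=I\theta(1-\theta)+\tfrac14(1-\theta)^2(2I+\theta)>0 .$$

Thus $C(\psi)<2U_0^2/(2U_0+1)\le2U^2/(2U+1)$.

**Case 3: $\theta>0$ and $w<1$.** Now $\rho$ is isolated in $\mathcal Z$, and $\mathcal Z$ has a next largest point $\rho'$. On $[\rho',\rho]$, use the coordinate

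$$t=\frac{(1-w)(\rho-q)}{1-\rho}\in[0,L].$$

Since $\mu$ has no mass in $(\rho',\rho)$, we have

$$\chi=(1-\rho)(1+t),\qquad(1-\rho)^2\,\Omega''=(1+t)^{-2}-K(t),$$

where $K(t)=s(1-\rho)^2\kappa''(q)$. The function $K$ is nonnegative and convex, and $K(0)=1-\theta$.

Both $\Omega$ and $\Omega'$ vanish at $\rho'$ and $\rho$. Hence $\Omega''$ is orthogonal to affine functions on this interval, and Lemma 1 gives $D\ge\theta/2$.

With the minimizing $\gamma$ of that lemma, the function $j=(1-\gamma t)(1+t)^{-3}/D$ satisfies

$$\int_0^Lj=1,\qquad\int_0^Ltj=0,\qquad\int_0^L(1+t)^3j^2=\frac1D\le\frac2\theta .$$

By approximation in $L^2$, we may replace $j$ by a continuous function with compact support in $(0,L)$. The first two equalities can be kept exactly, and the last integral changes by an arbitrarily small amount.

Take $\psi=0$ on $[0,\rho']$, and

$$\psi''(q)=\frac{\theta(1-w)}{2(1-\rho)^2}\,j(t)\quad\text{on }[\rho',\rho].$$

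Then $\psi$ vanishes near $\rho'$, $\psi(\rho)=0$, and $\lambda=\int_0^\rho\chi\psi''=\theta/2$. Up to an arbitrarily small error, (17) and (14) give

$$C(\psi)\le I-2\lambda+\frac{2(1-w)\lambda^2}\theta+\frac{2w\lambda^2}\theta=I-\frac\theta2\le U-\frac12 .$$

This completes the proof of (16).

### 6.4 Monotonicity and its consequences

From (16) and $Q\le\varepsilon X$, we get $X\le(C+o(1))\varepsilon$. Since $C<U\le s$, equation (8) shows that the right Dini derivatives of $a$ at $s$ lie in $[-1/s,0]$. This holds at every $s>0$, and $a$ is continuous. Hence $a$ is locally Lipschitz on $(0,\infty)$.

By (16), the right side of (15) is at least $-(C+o(1))\varepsilon^2/4$. Wherever $a$ is differentiable, the left side is $s^2a'(s)\varepsilon^2/2+o(\varepsilon^2)$. Thus $s^2a'(s)\ge-C/2$, and

$$s^2h'(s)=U^2+(2U+1)\,s^2a'(s)>0$$

for almost every $s$. We have proved the following theorem, whose proof uses only the stated properties of $\kappa$.

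**Theorem 2.** *Let $\kappa$ be a power series with nonnegative coefficients, with $\kappa(1)=1$ and $0<\kappa'(1)<\infty$. Then $h(s)=sP'(s)^2+P'(s)$ satisfies*

$$1-b_0=h(0)\le h(s)\le e^2 .$$

*The function $h$ is constant and equal to $e^2$ if $\kappa$ is affine. Otherwise it is strictly increasing.*

Together with (11), this answers the question of the Introduction.

**Theorem 3.** *For either model under the Jeffreys prior, the limiting gap*

$$v=\lim_{N\to\infty}\lim_{T\to\infty}\frac TN\,(E_{\rm gen}-E_{\rm train})$$

*satisfies*

$$1-b_0\le v\le e^2 .$$

*Both inequalities are equalities for the cone model and for affine activations. Both are strict in every other case.*

**Corollary 1.** *If $E\varphi(Z)=0$, the duality $E_{\rm train}\approx-E_{\rm gen}$ holds to leading order in $N$ under the Jeffreys prior if and only if $\varphi$ is linear. Otherwise the true gap exceeds the penalty of AIC by the factor $v>1$.*

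The Jeffreys prior is the borderline case for the upper bound. For general $\alpha$, we have $v_\alpha(v_\alpha+1)=h(s_\alpha)(v_\alpha+\alpha)$, so $v_\alpha\le e^2$ whenever $\alpha\le1$. For every $\alpha>1$, the linear unit violates this bound, since it has $v_\alpha=\sqrt\alpha$ and $e=1$.

## 7 Cone model, sigmoids and polynomial units

For the cone model, Theorem 3 gives $v=c^2/(1+c^2)$.

**Corollary 2.** *For the cone model under the Jeffreys prior, as $T\to\infty$ and then $N\to\infty$,*

$$\frac{2T}N\,E_{\rm train}\to\frac{1-c^2}{1+c^2}.$$

The training error changes sign at $c=1$. On a narrower cone, the predictive distribution fits the training data worse than the true distribution does.

Next suppose that $b_0=0$ and $b_1\ge3/5$. Since $\kappa'(q)/\kappa(q)\ge1/q$, the equation

$$\frac{\kappa'(q)}{\kappa(q)}=\frac q{(1-q)^2} \tag{18}$$

has a root $q\in[1/2,1)$. Put $s=1/\kappa(q)\le2/b_1$ and $\mu=\delta_q$. Then (18) says that $\Omega'(q)=0$.

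For $1/2\le r\le1$ and $p\ge2$, we have $p(p-1)r^{p-2}(1-r)^2\le3/4$. For $p=2,3$, the maximum is at $r=1/2$. For $p\ge4$, it equals $4(1-1/p)(1-2/p)^{p-2}$, which decreases from $3/4$. Hence

$$s(1-r)^2\kappa''(r)\le\frac{3(1-b_1)}{2b_1}\le1\qquad(q\le r<1).$$

Thus $\Omega''\ge0$ on $[q,1)$. On $[0,q]$, we have $\Omega''(r)\ge\Omega''(q)$. So $\Omega$ is convex, and both (5) and (10) hold with $\alpha=1$.

The condition on $b_1$ covers the usual sigmoids. Let $\varphi$ be odd and nondecreasing, with $\varphi(z)/z$ nonincreasing for $z>0$. Apply Chebyshev's association inequality, first under the Gaussian law weighted by $|z|$ and then under the Gaussian law. This gives

$$E|Z|\,E\varphi^2\le E[Z\varphi]\,E|\varphi|,\qquad E|Z|\,E|\varphi|\le E[Z\varphi].$$

Therefore $b_1=(E[Z\varphi])^2\ge2/\pi>3/5$.

**Corollary 3.** *If $b_0=0$ and $b_1\ge3/5$, then (18) has a unique root $q\in[1/2,1)$, and*

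$$v=\frac1{\kappa(q)}-1 .$$

*For every nonlinear sigmoid as above, including the normalized $\tanh$ and error function of any slope, $1<v\le\pi-1$.*

For the quadratic unit $\varphi(z)=(z^2-1)/\sqrt2$, conditions (5) and (10) hold with $\mu=\delta_{2-\sqrt2}$ and $s=3/2+\sqrt2$. Thus $v=1/2+\sqrt2$. Here $Y$ is the quadratic form of a Gaussian symmetric matrix, whose spectral edge gives $e^2=2$. The Bayes training error is $-2\sqrt2\,N/2T$, against $-2N/2T$ for the mle. The predictive distribution therefore fits the training data better than the mle, while having half its generalization error.

If $b_0=b_1=0$ and $\kappa(q)\ne q^2$, then $\mu^*$ is not a point mass, so replica symmetry is broken. Indeed, $\mu^*=\delta_q$ would require $q>0$ and $\Omega(0)\ge\Omega(q)$. This would give the contradiction

$$s\kappa(q)\ge g(q)=sq\kappa'(q)/2>s\kappa(q).$$

Theorem 2 remains informative in this case. By (5), $\mu_s=\delta_0$ exactly when

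$$s\le s_c:=\inf_{0<r<1}\frac{-r-\log(1-r)}{\kappa(r)} .$$

Since $h(s_c)=s_c+1$ and $s_1>s_c$, we obtain

$$s_c+1<v<e^2 .$$

For the Hermite unit $\kappa(q)=q^p$, it is known that $e^2\sim\log p$ as $p\to\infty$ (see [16], where the variance is twice ours). To bound $s_c$, split the infimum at $r=1-(\log p)^2/p$. Above this point, the ratio is at least $\log p-2\log\log p-1$. Below it, the ratio is at least $r^{2-p}/2$, which is larger still for large $p$. Hence $v\sim\log p$.

**Corollary 4.** *In the limit of Theorem 3, the ratio $(2v-1)/e^2$ of the Bayes training error to that of the mle is always less than 2. It tends to 2 along the Hermite units as $p\to\infty$, and the factor $v$ by which the gap exceeds the penalty of AIC tends to infinity.*

## 8 Conclusions and discussions

Under the Jeffreys prior, the generalization error at the singularity does not depend on the activation, but the training error does. We have calculated it in high dimension by treating the output weight as an inverse temperature selected by the posterior. The gap between the two errors is the value, at that temperature, of a monotone function bounded by $\operatorname{Var}\varphi$ and by the gap of the mle. The cone model of [1] is the extremal case in which this function is constant. It therefore does not display the difference between the two gaps that every nonaffine unit has.

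The results concern one hidden unit whose weight has known length, and the sample size tends to infinity before the dimension. We have not proved the inequalities at fixed dimension. With several hidden units, the Jeffreys prior couples the directions of the units, and it remains open whether the same bounds hold.
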